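# Auditing Policy Comparisons Under Confounding: Optimal Rates from Repeated Overrides

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret intervals that compare a proposed policy with a confounded status quo rest on pointwise bounds for the outcomes of rejected cases. Observational data cannot confirm these bounds. We determine the cost of checking them by overriding some rejections. We assume that the covariates take $K$ values, that the observational law is known, and that an auditor can override repeatedly at chosen covariate values.

Suppose the assumed bounds fail by $V$ on average. Then $m$ overrides give intervals that are valid under arbitrary confounding, for all policies, subgroups and performance measures at once, after the bounds are relaxed by
$$V+O\Big(\sqrt{\log(2+V\sqrt m)/m}\Big).$$
This rate does not depend on $K$. When $K\gtrsim m$, no adaptive design improves it in the worst case. A single batch of overrides checks all values of a sensitivity parameter together, at the same rate up to logarithmic factors. In contrast, overriding a simple random sample of rejections can require $K^{1-o(1)}$ overrides. The optimal rate also applies to bounding a deterministic policy's largest subgroup loss and its distance from the best policy.

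## 1. Introduction

An organization that considers replacing human decisions with an algorithm usually has outcomes only for the cases its staff accepted. Guerdan et al. (2024) compare the two policies through a $\delta$-regret interval. Their framework reduces each causal assumption to a pair of *pointwise bounding functions* for the risk of rejected cases. One correct pair gives valid intervals for every policy, subgroup and performance measure. An incorrect pair may invalidate these intervals, and the records cannot reveal this. Two situations show what is at stake.

**Example 1.1 (Choosing a sensitivity parameter).** A hospital reports that an enrollment algorithm improves on its physicians provided that a sensitivity parameter $\Lambda$ is at most $1.2$. A regulator asks for evidence that $1.2$ is large enough. It wants the evidence to remain valid for algorithms developed after it is published.

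**Example 1.2 (Ruling out subgroup harm).** A lender wants to show that its new policy causes no substantial loss in any subgroup defined by the covariates.

Both organizations can obtain missing outcomes by accepting some rejected cases. Such overrides are costly, and both questions concern every covariate value. This suggests that the number of overrides must grow with the number of covariate values. For a conventional trial it does.

In this work, we find the optimal rate when the auditor can place the overrides. If the bounding functions are correct, checking them for all policies has the same $m^{-1/2}$ rate as evaluating one policy in a trial. If they are wrong, the audit measures the required correction, at a logarithmic extra cost that we determine up to constants.

Our contributions are as follows.

- We reduce simultaneous inference on regret to bounding the average *violation* of the bounding functions. We show that the reduction is essentially lossless for a typical policy, when there are many equally likely covariate values (§4).
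- We give a one-batch audit that is valid uniformly over a class of bounding functions, such as all values of $\Lambda$. We prove that repeated overrides at one covariate value are necessary (§5).
- We give a sequential audit with excess error $\sqrt{\log(2+V\sqrt m)/m}$, and a matching lower bound for all adaptive designs when $K\gtrsim m$. For one batch and one bounding function, the minimax error is of order $\sqrt{\log m\log\log m/m}$ (§6).
- We derive rate-optimal certificates for subgroup loss, for near-optimality, and for the largest improvement that any policy can offer (§7).

All proofs are in the Appendix. For the overall regret of one prespecified policy, a conventional trial remains the right tool. Our results concern statements about all policies or subgroups together.

## 2. Related Work

Lakkaraju et al. (2017) study selective labels through differences between decision-makers. Rambachan et al. (2022) and Guerdan et al. (2024) express a range of causal assumptions as bounding functions, which they take as given.

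Following up missing outcomes goes back to Hansen and Hurwitz (1946). De Bartolomeis et al. (2024) use a trial to bound the strength of confounding from below. Their bound can refute a sensitivity model, whereas a certificate requires a bound from above. Maringgele and Etesami (2026) select experiments that tighten population-level bounds on a causal query. Kuboyama (2026) counts the labels needed to choose among fixed models. Kallus (2023) studies worst-affected subpopulations through estimates of the conditional effect. Our audits require no consistent regression estimate.

The closest technical work concerns nested expectations. For one bounding function, multilevel Monte Carlo already estimates the violation with error $O(\log m/\sqrt m)$, independently of $K$. Under conditions that limit the mass near the boundary, the error is $O(m^{-1/2})$ (Giles, 2008; Bujok et al., 2015; Giles and Goda, 2019). Those conditions fail when a bound is attained on a set of positive probability. Work investment (Berman et al., 2014) can test $V=0$ against $V\ge\epsilon$ with $O(\epsilon^{-2})$ samples. Narayanan (2021) obtains nearly quadratic complexity for a related tolerant testing problem.

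We borrow telescoping sums and uneven allocation from this literature, along with random termination (Rhee and Glynn, 2015) and adaptive inner sampling (Giles and Haji-Ali, 2019). To our knowledge, the exact rates without a margin condition, their lower bounds, and the uniform audit are new.

Finally, our model resembles sampling from a population of coins (Tian et al., 2017; Lee and Valiant, 2021; Wang et al., 2022). Like Lee and Valiant, we reduce an adaptive lower bound to stopping rules for one coin. Their coins are separated by a gap, while our logarithm arises from having many scales and no gap. Lee and Barber (2021) show the importance of repeated covariates for distribution-free regression.

## 3. Preliminaries

Let $X$ take values in a set $\mathcal X$ of $K$ *cells*. The status quo decision $D\in\{0,1\}$ may depend arbitrarily on $X$ and on unmeasured confounders. The outcome $Y(1)\in\{0,1\}$ is recorded when $D=1$. Write
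$$e_d(x)=P(D=d\mid X=x),\qquad \mu_1(x)=E[Y(1)\mid D=1,X=x],$$
and assume $e_0(x)>0$. Let $\rho=P(D=0)$, and let $\nu$ be the law of $X$ given $D=0$. The unknown object is
$$\mu(x)=E[Y(1)\mid D=0,X=x].$$
We allow every $\mu\in[0,1]^{\mathcal X}$.

**Assumption 3.1 (Observational law).** The law of $(X,D,DY(1))$ is known.

**Assumption 3.2 (Overrides).** The auditor may choose a cell $x$, accept a fresh rejected case from it, and observe an independent $\mathrm{Bernoulli}(\mu(x))$ label. A cell may be chosen repeatedly.

These assumptions describe a large caseload in which records are plentiful and overrides are scarce. For continuous covariates, the cells can be any finite partition. The results then cover policies and subgroups that are constant on cells.

An *audit* makes at most $m$ overrides and may be randomized. It is a *one-batch* audit if it chooses all overrides before seeing any label. We write $\langle a,f\rangle=\sum_x\nu(x)a(x)f(x)$ and $s_\pm=\max(\pm s,0)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

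### 3.1 Problem Formulation

A policy $\pi:\mathcal X\to[0,1]$ produces a decision $T$ that is independent of $(D,Y(1))$ given $X$. For a subgroup $G\subseteq\mathcal X$, the $v$-statistics of Guerdan et al. are
$$v_y(t,d)=P(X\in G,\ T=t,\ D=d,\ Y(1)=y).$$
They determine the regret for utilities, error rates and predictive values. The statistics with $d=1$ are identified, as are the sums $v_0(t,0)+v_1(t,0)$. What remains is
$$v_1(1,0)=\rho\langle\pi1_G,\mu\rangle,\qquad v_1(0,0)=\rho\langle(1-\pi)1_G,\mu\rangle.\tag{1}$$

**Definition 3.3 (Valid band).** A lower band is a function $L$ on $[0,1]^{\mathcal X}$ computed by an audit. It is valid at level $\alpha$ if, for every $\mu$,
$$P\big(L(a)\le\langle a,\mu\rangle\text{ for all }a\in[0,1]^{\mathcal X}\big)\ge1-\alpha.$$

Upper bands follow by exchanging the two labels, so we discuss only lower bands. Substituting both bands into (1) gives an uncertainty set for the $v$-statistics. We call the range of the regret over this set the *audited $\delta$-regret interval*.

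With probability at least $1-2\alpha$, all audited intervals cover together, wherever the regret is defined. The policy, subgroup and measure may therefore be chosen after the audit labels are released.

## 4. Regret Bound Identification

A lower bounding function $\tau:\mathcal X\to[0,1]$ asserts that $\tau\le\mu$, and so proposes the band $\langle a,\tau\rangle$. We measure how far this assertion fails.

**Definition 4.1 (Violation).** The violation of $\tau$ is
$$V(\tau)=\sum_x\nu(x)\big(\tau(x)-\mu(x)\big)_+ .$$

**Lemma 4.2 (Assumption repair).**

1. Suppose that for every $\mu$, with probability at least $1-\alpha$, $V^+(\tau)\ge V(\tau)$ for all $\tau$ in a class $\mathcal T$. Then the following band is valid at level $\alpha$:
$$L(a)=\sup_{\tau\in\mathcal T}\{\langle a,\tau\rangle-V^+(\tau)\}.\tag{2}$$
2. If $L$ is any band valid at level $\alpha$, then $\sup_a\{\langle a,\tau\rangle-L(a)\}\ge V(\tau)$ with probability at least $1-\alpha$.

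The least widening that makes an assumed band valid is thus an upper confidence bound for $V(\tau)$. If the violations were known, (2) would give the oracle band
$$L_{\mathcal T}(a)=\sup_{\tau\in\mathcal T}\{\langle a,\tau\rangle-V(\tau)\}.$$

A band of another form might seem able to do better for most policies. The next result rules this out when the auditor knows only a stratification of the cells.

**Theorem 4.3 (Minimality).** Let $\nu$ be uniform, partition $\mathcal X$ into $S$ strata, and let $\mathcal T$ contain all $[0,1]$-valued functions that are constant on strata. Fix $\mu$ and shuffle its values uniformly within each stratum. Run any audit with $m$ overrides and a band $L$ valid at level $\alpha$. Independently, draw a set $A$ uniformly among those with a prescribed number of cells in each stratum. Then
$$P\big(L(1_A)\le L_{\mathcal T}(1_A)+m/K\big)\ge1-\alpha.$$

The audit of the next section comes within $\tilde O(\sqrt{S/m})$ of $L_{\mathcal T}$, for all $a$ at once.

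## 5. Mapping Overrides to Informative Regret Bounds

The *pseudo-dimension* of $\mathcal T$ is the VC dimension of the sets $\{(x,y):\tau(x)>y\}$, $\tau\in\mathcal T$. A family that is pointwise monotone in one parameter has pseudo-dimension at most one. An example is the sensitivity model $\{\mu_1/\Lambda:\Lambda\ge1\}$. The class $\mathcal T$ may be fitted to the observational data in any way, but may not depend on the audit labels.

**Theorem 5.1 (Uniform audit).** Let $\mathcal T$ have pseudo-dimension at most $d$, where $d\ge1$. Put $q=\lceil d+\log(2/\alpha)\rceil$ and $\epsilon_*=\sqrt{q/m}$. Under Assumptions 3.1 and 3.2, there is a one-batch audit such that, for every $K$, $\nu$ and $\mu$, with probability at least $1-\alpha$,
$$V(\tau)\le V^+(\tau)\le V(\tau)+C\epsilon_*\log^3\!\big(2+V(\tau)/\epsilon_*\big)\qquad\text{for all }\tau\in\mathcal T.$$

In Example 1.1, the hospital no longer has to choose $\Lambda$. The band (2) is valid whatever the confounding. If some $\Lambda$ is correct, the band is at most $C\sqrt{\log(2/\alpha)/m}$ below the one that assumes this value.

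Our audits use a grid of batch sizes. For an integer $J\ge0$ and $0\le i\le J$, set
$$\epsilon=2^{-J},\qquad t_i=4^{J-i},\qquad h_i=t_i^{-1/2}=2^i\epsilon,\qquad\gamma_i=2\sqrt{i+1}\,h_i.\tag{3}$$
For a sampled cell $X$, put $\theta=\tau(X)-\mu(X)$. We write $\hat\theta_i$ or $\tilde\theta_i$ for $\tau(X)$ minus the mean of a fresh batch of $t_i$ labels from that cell.

> **Algorithm 1: One-batch audit**
>
> Take the largest $J$ with $10q4^J\le m$. For each $i=0,\dots,J$, repeat the following $n_i=q\lceil4^i/(i+1)^2\rceil$ times.
>
> 1. Draw $X\sim\nu$ and $\omega\sim\mathrm{Uniform}[-8\gamma_i,8\gamma_i]$.
> 2. Collect independent batches for $\hat\theta_i$, $\hat\theta_{i+1}$ and $\tilde\theta_i$. Omit the second if $i=J$.
> 3. For each $\tau$, set $F_k=1\{\hat\theta_k>\gamma_k\}$, with $F_{J+1}=0$, and
> $$Z_i(\tau)=8\gamma_i\,(F_i-F_{i+1})\,\big(2\cdot1\{\tilde\theta_i>\omega\}-1\big).$$
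>
> Return $\hat V(\tau)$, the sum over $i$ of the averages of $Z_i(\tau)$.

Appendix B.1 converts $\hat V$ into $V^+$. The design samples many cells lightly to find large, rare violations. It samples a few cells heavily, up to order $m/q$ times, to find small, common ones. Some heavy sampling is unavoidable.

**Proposition 5.2 (Repetition is necessary).** Let $\nu$ be uniform and $\tau\equiv1/2$. Suppose that $P(V^+\ge V(\tau))\ge1-\alpha$ for every $\mu$. If the audit takes at most $r\ge1$ labels per cell, then for some $\mu$ with $V(\tau)=0$,
$$P\big(V^+\ge1/(16r^2)\big)\ge1-\alpha-10/K.$$
The same holds with $r=\lceil2/\eta\rceil$ for a trial that draws $m\le K^{1-\eta}$ cells independently from $\nu$ and takes one label per draw.

## 6. Optimal Regret Bound Estimation

We now fix one bounding function and write $V=V(\tau)$.

### 6.1 Sequential Estimator

**Theorem 6.1 (Upper bound).** Under Assumptions 3.1 and 3.2, there is an audit such that, for every $K$, $\nu$, $\tau$ and $\mu$, with probability at least $1-\alpha$,
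$$V\le V^+\le V+C\sqrt{\frac{\log(2/\alpha)\,\log(2+V\sqrt m)}{m}}.$$
The audit does not need to know $V$.

The audit first obtains a rough bound $v$ from Algorithm 1. It then combines independent copies of the following probe.

> **Algorithm 2: Sequential probe**
>
> Given $J$ and $v\in[\epsilon,1]$, let $\psi(s)=s^2/(s+v)$ and $p_{J+1}=1$. Draw $X\sim\nu$ and $\omega\sim\mathrm{Uniform}[0,1]$. For $i=J,J-1,\dots,0$:
>
> 1. Observe $\hat\theta_i$ and set $p_i=\min\{p_{i+1},\psi(|\hat\theta_i|+h_i)\}$.
> 2. If $\omega>p_i$ or $\hat\theta_i<-\gamma_i$, return $0$.
> 3. If $\hat\theta_i>\gamma_i$, observe $\tilde\theta_i$ and return $\tilde\theta_i/p_i$.
>
> If the loop ends, return $0$.

The probe follows a cell until the sign of $\theta$ is clear, and tends to abandon cells that look close to their bound. Each cell then contributes variance at essentially one scale. Under standard multilevel sampling, a cell that attains its bound contributes variance at every scale.

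### 6.2 Matching Lower Bounds

**Theorem 6.2 (Lower bound).** Let $\nu$ be uniform on $K\ge Cm$ cells and let $\tau\equiv1/2$. Consider any audit with $m$ overrides such that $P(V^+\ge V)\ge0.9$ for every $\mu$. For each $v\in[0,1]$ there is a $\mu$ with $V\le v$ and
$$P\bigg(V^+\ge V+c\sqrt{\frac{\log(2+v\sqrt m)}{m}}\bigg)\ge\frac12.$$

By Lemma 4.2, this bounds the widening of every valid band, however it is constructed. The proof hides a small change in $V$ at each of about $\log(v\sqrt m)$ scales. It then shows that any stopping rule must divide its budget among these scales.

Outcomes such as default take a long time to observe, so an auditor may be limited to one batch. This restriction costs very little.

**Theorem 6.3 (Minimax error).** Let $m\ge16$ and $K\ge Cm$. Consider the smallest error to which an audit can estimate $V$ with probability $0.9$ for every $\mu$, in the worst case over $\nu$ and $\tau$. Up to absolute constants, it equals
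$$\sqrt{\frac{\log m}{m}}\ \text{ for general audits},\qquad\sqrt{\frac{\log m\,\log\log m}{m}}\ \text{ for one-batch audits}.$$

## 7. Application: Subgroup Loss and the Best Attainable Policy

Suppose that accepting a case, rather than rejecting it, has utility $Y(1)-u$, where $u\in[0,1]$. Accuracy corresponds to $u=1/2$, up to a factor of two. Define
$$R(\pi;G)=E\big[1_G(X)(T-D)(Y(1)-u)\big],\qquad R(\pi)=R(\pi;\mathcal X).$$
Positive regret favors $\pi$. We consider three quantities:
$$\mathrm{Loss}(\pi)=\max_G\{-R(\pi;G)\},\qquad R^{\max}=\max_\pi R(\pi),\qquad\mathrm{Gap}(\pi)=R^{\max}-R(\pi).$$
The first addresses Example 1.2, with each subgroup weighted by its size. The second tells whether any algorithm using these covariates can beat the status quo. The third tells whether a policy learned from confounded records is nearly optimal.

**Corollary 7.1.** Let Assumptions 3.1 and 3.2 hold, and let $\pi$ be deterministic and fixed before the audit. For $\Delta\in\{\mathrm{Loss}(\pi),\mathrm{Gap}(\pi)\}$, an audit with $m$ overrides gives
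$$\Delta\le\Delta^+\le\Delta+C\sqrt{\log(2/\alpha)\log(2+\Delta\sqrt m)/m}$$
with probability at least $1-\alpha$. With the same probability, $R^{\max}$ can be estimated to within $C\sqrt{\log(2/\alpha)\log(2+m)/m}$. For fixed $\alpha\le0.1$ and $K\ge Cm$, these rates are optimal in the worst case.

## 8. Conclusion

The bounding functions behind a confounded policy comparison can be checked at a cost that does not grow with the number of covariate values. For one bounding function, we determined this cost up to constants.

Three limitations remain. Audited cells must supply many rejected cases, and Proposition 5.2 shows that some such requirement is necessary. Our bound for a whole class of bounding functions exceeds the lower bound by logarithmic factors. We have not optimized the constants or evaluated the audits empirically.

## Impact Statement

An override changes a decision about a person, and these designs concentrate overrides in a few randomly chosen cells. That burden should be reviewed before use. Because our guarantees weight subgroups by size, they do not exclude serious harm to a very small group.

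## Appendix A. Identification Proofs

### A.1 Proof of Lemma 4.2

We have $V(\tau)=\max_a\langle a,\tau-\mu\rangle$, with the maximum attained at $a=1\{\tau>\mu\}$. Hence $\langle a,\mu\rangle\ge\langle a,\tau\rangle-V(\tau)$ for all $a$ and $\tau$, which gives the first claim. Evaluating a valid band at the maximizer gives the second. ∎

### A.2 Proof of Theorem 4.3

Let $k_s$ be the prescribed number of cells in stratum $s$. Rank the values of $\mu$ within each stratum, breaking ties before the shuffle. Let $A^*$ consist of the cells that receive the $k_s$ smallest values in each stratum.

The maximum over $y\in[0,1]$ of $k_sy-\sum_{x\in s}(y-\mu(x))_+$ is the sum of those $k_s$ values. It is attained at the $k_s$-th smallest value, or at $0$ if $k_s=0$. This is the formula of Rockafellar and Uryasev (2000). Therefore $L_{\mathcal T}(1_A)=\langle1_{A^*},\mu\rangle$, which is not random.

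Let $B$ be the set of audited cells, so $|B|\le m$. The likelihood of the audit transcript depends only on the values in $B$. Given the transcript, the relative order of the unaudited cells in each stratum is therefore uniform, independently across strata.

Construct a set $A'$ as follows. Using fresh randomness, draw $A'\cap B$ from the conditional law of $A\cap B$ given $B$. Fill the remaining places in each stratum with its lowest-ranked unaudited cells. Given the transcript, $A'$ has the same law as $A$, so $L(1_{A'})$ has the same law as $L(1_A)$.

Within stratum $s$, the sets $A'\setminus B$ and $A^*\setminus B$ are nested, and their sizes differ by at most $|B\cap s|$. Thus $|A'\triangle A^*|\le2m$. Since $|A'|=|A^*|$, we get $|A'\setminus A^*|\le m$. On the coverage event,
$$L(1_{A'})\le\langle1_{A'},\mu\rangle\le\langle1_{A^*},\mu\rangle+m/K.\qquad∎$$

## Appendix B. One-Batch Audit Proofs

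Condition on the cell $X$. By Hoeffding's inequality, a one-sided deviation of $\hat\theta_i$ from $\theta$ by $s$ has probability at most $\exp(-2s^2/h_i^2)$. This gives
$$P(\hat\theta_i>\gamma_i)\le\exp\{-2(i+1)-2\theta_-^2/h_i^2\}\qquad\text{if }\theta\le\gamma_i/2,\tag{4}$$
$$P\big(\operatorname{sign}(\theta)\hat\theta_i\le|\theta|/2\big)\le\exp\{-\theta^2/(2h_i^2)\},\tag{5}$$
$$\theta_+P(\hat\theta_0\le\gamma_0)\le4\epsilon.\tag{6}$$
For (6), either $\theta\le2\gamma_0=4\epsilon$ or (5) applies. We often use $se^{-s^2/h^2}\le h$.

### B.1 Proof of Theorem 5.1

If $m<10q$, take $V^+=1$. Otherwise $\epsilon$ is within a constant factor of $\epsilon_*$. Since $(i+1)^2\le4^i$, the number of overrides is at most
$$\sum_i3t_in_i\le6q4^J\sum_i(i+1)^{-2}\le m.$$

**Bias.** Averaging $Z_i$ over $\omega$ gives $F_i-F_{i+1}$ times $\tilde\theta_i$ clipped to $[-8\gamma_i,8\gamma_i]$. Without clipping, the conditional means telescope to $\theta P(\hat\theta_0>\gamma_0)$. By (4) and (6), this is within $C\epsilon$ of $\theta_+$.

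Clipping changes the conditional mean at level $i$ by at most
$$P(F_i\ne F_{i+1})\,E(|\tilde\theta_i|-8\gamma_i)_+.$$
If $|\theta|\le7\gamma_i$, the second factor is at most $\int_{\gamma_i}^\infty2e^{-2s^2/h_i^2}ds\le Ch_ie^{-8(i+1)}$.

If $|\theta|>7\gamma_i$, then $i<J$ because $\gamma_J\ge2$, and $|\theta|>2\gamma_{i+1}$ because $\gamma_{i+1}<3\gamma_i$. By (5), the first factor is at most $2e^{-\theta^2/(8h_i^2)}$. The second is at most $2|\theta|$. Their product is again at most $Ch_ie^{-8(i+1)}$.

Summing over $i$ and averaging over $X$ gives $|E\hat V(\tau)-V(\tau)|\le C\epsilon$.

**Uniform deviations.** Markov's inequality for the event $\{\theta>\gamma_i/2\}$, together with (4), gives
$$P(Z_i(\tau)\ne0)\le w_i:=\min\{1,(1+V(\tau)/\epsilon)2^{-i}\}.$$

We use the relative VC inequality, in a form that follows from Theorem 5.1 of Boucheron et al. (2005). Suppose a class of sets picks out at most $N$ subsets from any $2n$ points. Then, with probability at least $1-\delta$, the empirical measure of $n$ i.i.d. points satisfies
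$$|P_n(A)-P(A)|\le2\sqrt{P(A)\Gamma}+4\Gamma,\qquad\Gamma=\log(8N/\delta)/n,$$
for every set $A$ in the class.

Each value $Z_i(\tau)$ is determined by comparing $\tau(X)$ with three numbers that do not depend on $\tau$. By Sauer's lemma, each of the classes $\{Z_i(\tau)>0\}$ and $\{Z_i(\tau)<0\}$ has $N\le(6en_i/q)^q$. Apply the inequality to both with $\delta=\alpha2^{-i-2}$. Then $\Gamma\le C(i+1)^34^{-i}$.

With probability at least $1-\alpha$, for all $i$ and $\tau$, the level-$i$ average therefore differs from its mean by at most
$$C\epsilon\big\{(i+1)^2\sqrt{w_i}+(i+1)^{7/2}2^{-i}\big\}.$$
The numbers $w_i$ decay geometrically beyond $i=\log_2(1+V(\tau)/\epsilon)$. Summing and adding the bias gives
$$|\hat V(\tau)-V(\tau)|\le g(V(\tau)),\qquad g(v)=C\epsilon\log^3(2+v/\epsilon).\tag{7}$$

**Confidence bound.** Let $V^+(\tau)$ be the largest $v\in[0,1]$ with $|\hat V(\tau)-v|\le g(v)$, or $1$ if there is none. On the event (7),
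$$0\le V^+-V\le2g(V^+)\le V^+/2+C\epsilon.$$
Hence $V^+\le2V+C\epsilon$, and so $g(V^+)\le Cg(V)$. This proves the theorem. ∎

### B.2 Proof of Proposition 5.2

We use Chebyshev moment matching, as in Wu and Yang (2019). Let $y_0,\dots,y_r$ be the extremal points of the degree-$r$ Chebyshev polynomial on $[1/2,1]$, and put $y_*=1/2-1/(8r^2)$. Lagrange interpolation gives weights $l_k$ such that $f(y_*)=\sum_kl_kf(y_k)$ for every polynomial $f$ of degree at most $r$.

The weights sum to one and alternate in sign. Applying the formula to the Chebyshev polynomial gives
$$\sum_k|l_k|=\cosh\Big(r\operatorname{arccosh}\big(1+\tfrac1{2r^2}\big)\Big)\le\cosh1<2.$$
Thus the measures $\sum_k(l_k)_+\delta_{y_k}$ and $\delta_{y_*}+\sum_k(l_k)_-\delta_{y_k}$ have equal moments up to order $r$, and common mass at most $3/2$.

Normalize the two measures and use each as an i.i.d. prior for the values $\mu(x)$. The first $r$ labels in each cell have the same law under both priors, so the transcripts do too.

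Under the first prior, $V=0$. Under the second, each cell has value $y_*$ with probability at least $2/3$. By Chebyshev's inequality, at least half of the cells have this value with probability at least $1-9/K$, and then $V\ge1/(16r^2)$. So $V^+\ge1/(16r^2)$ with probability at least $1-\alpha-9/K$ under both priors. Some $\mu$ in the support of the first prior inherits this bound.

For the trial, the probability that some cell is drawn more than $r$ times is at most $K(m/K)^{r+1}\le1/K$. Outside this event the two transcript laws agree. ∎

## Appendix C. Sequential Audit Proofs

**Lemma C.1.** Let $I=\log(2+v/\epsilon)$. Conditionally on $X$, the output $Z$ of Algorithm 2 and its number of labels $N$ satisfy
$$|EZ-\theta_+|\le C\epsilon,\qquad EZ^2\le C(v+\theta_+),\qquad EN\le CI/v.$$

*Proof.* Generate all the $\hat\theta_i$ and $\tilde\theta_i$ in advance. Let $\sigma$ be the largest $i$ with $|\hat\theta_i|>\gamma_i$, or $-1$ if there is none. Let $F$ be the event that $\sigma\ge0$ and $\hat\theta_\sigma>\gamma_\sigma$. Since $p_i$ never increases as the loop proceeds,
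$$Z=1_F\,1\{\omega\le p_\sigma\}\,\tilde\theta_\sigma/p_\sigma.$$

**Bias.** We have $EZ=\theta P(F)$. If $\theta\le0$, then (4) gives
$$|\theta|P(F)\le\sum_ih_ie^{-2(i+1)}\le C\epsilon.$$
If $\theta>0$ and $F$ fails, then either some $\hat\theta_i<-\gamma_i$ or $\hat\theta_0\le\gamma_0$. The mirror image of the previous bound and (6) give $\theta P(F^c)\le C\epsilon$.

**Second moment.** The function $\psi$ is increasing, $\psi(s)\le s$, and $\psi(\lambda s)\le\lambda^2\psi(s)$ for $\lambda\ge1$. Define
$$\Theta=\max\Big\{1,\ \max_k\frac{|\theta|}{|\hat\theta_k|+h_k}\Big\}.$$
For $\lambda\ge2$, the event $\Theta>\lambda$ requires an index $k$ with $h_k<|\theta|/\lambda$ and $|\hat\theta_k|<|\theta|/2$. By (5) and the geometric spacing of the $h_k$, its probability is at most $Ce^{-\lambda^2/2}$. Hence $E\Theta^4\le C$.

Put $s_i=\max(|\theta|,h_i)\le1$. On $F$, every $k\ge\sigma$ has $|\hat\theta_k|+h_k\ge s_\sigma/\Theta$, so $p_\sigma\ge\psi(s_\sigma)/\Theta^2$. Since $E\tilde\theta_i^2\le2s_i^2$,
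$$EZ^2\le2E\big[1_F\,\Theta^2(s_\sigma+v)\big].$$
The term containing $v$ is at most $Cv$. When $\theta\ge h_\sigma$ we have $s_\sigma=\theta_+$, which contributes at most $C\theta_+$.

The remaining indices satisfy $\theta<h_i\le\gamma_i/2$. By Cauchy–Schwarz and (4), they contribute at most
$$C\sum_i\max(\theta_-,h_i)\,e^{-(i+1)-\theta_-^2/h_i^2}\le C\epsilon\sum_i(2/e)^i\le Cv.$$

**Cost.** The first batch has one label. The batch following $\hat\theta_i$ has at most $4t_i$ labels, and is drawn only if $\sigma\le i$ and $\omega\le p_i$. The event $\{\sigma\le i\}$ is independent of $\hat\theta_i$. Also
$$|\hat\theta_i|+h_i\le\big(2+|\hat\theta_i-\theta|/h_i\big)s_i,$$
so $E\psi(|\hat\theta_i|+h_i)\le C\psi(s_i)$. Therefore
$$EN\le1+C\sum_it_i\psi(h_i)+C\psi(|\theta|)\sum_it_iP(\sigma\le i).\tag{8}$$
The first sum equals $\sum_i(h_i+v)^{-1}$, which is at most $CI/v$.

For the last term, assume $\theta\ne0$. We have
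$$\sum_it_iP(\sigma\le i)\le1+4\sum_kt_kP(|\hat\theta_k|\le\gamma_k).$$
By (5), the indices with $2\gamma_k\le|\theta|$ contribute at most $4\sum_kt_ke^{-t_k\theta^2/2}\le C/\theta^2$.

Every other index has $t_k\theta^2<16(k+1)$. Moreover, either $t_k\theta^2\le1$ or $k\le\log_2(|\theta|/\epsilon)$. So each such $t_k$, and hence their geometric sum, is at most $C\theta^{-2}\log(2+|\theta|/\epsilon)$.

The last term of (8) is thus at most
$$C\,\frac{\log(2+|\theta|/\epsilon)}{|\theta|+v}\le C\,\frac{I+|\theta|/v}{|\theta|+v}\le\frac{CI}{v}.\qquad∎$$

### C.1 Proof of Theorem 6.1

Let $k=\lceil\log(2/\alpha)\rceil$ and $m'=m/(16k)$. If $m'$ is below a large absolute constant, take $V^+=1$.

Otherwise, apply the audit of Theorem 5.1 to $\{\tau\}$ with half the budget and level $\alpha/2$. It gives $V_1\le1$ such that, with probability at least $1-\alpha/2$,
$$V\le V_1\le2V+C/\sqrt{m'}.$$
Condition on a first-stage outcome with this property. Choose $J$ with $4^J\le m'<4^{J+1}$, and set $v=\max(\epsilon,V_1)$. Then $V\le v$ and $I\le C\log(2+V\sqrt m)$.

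Run $8k$ independent groups, each of $n=\lfloor cm'v/I\rfloor$ probes. Since $v/I\ge c\epsilon$, we have $n\ge1$. By Lemma C.1, we can choose $c$ so that each group uses at most $m'/8$ labels in expectation. The group average has bias at most $C\epsilon$ and variance at most $Cv/n\le CI/m'$.

Stop any group that would exceed $m'$ labels, and let it report zero. By the inequalities of Markov and Chebyshev, each group finishes with error at most $C\sqrt{I/m'}$ with probability at least $3/4$. By Hoeffding's inequality, the median of the reports has this accuracy except with probability at most $e^{-k}\le\alpha/2$. Let $V^+$ be the median plus $C\sqrt{I/m'}$. ∎

## Appendix D. Lower Bounds and Minimax Rates

Recode each label $y$ as $\xi=1-2y\in\{-1,1\}$. Its mean in cell $x$ is $\beta_x=1-2\mu(x)$. For uniform $\nu$ and $\tau\equiv1/2$, we have $V=\sum_x(\beta_x)_+/(2K)$.

Fix a bounded stopping time $N$ for one sequence $\xi_1,\xi_2,\dots$. Let $P_\beta$ be the law of the stopped sequence when the mean is $\beta$, and let $Q_\beta=(P_\beta+P_{-\beta})/2$. Write $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The next lemma shows that all scales share one budget.

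**Lemma D.1.**
$$\sum_{\beta\in\{1/2,\,1/4,\,\dots\}}\beta^{-2}H^2(P_0,Q_\beta)\le C\,E_{P_0}N.$$

*Proof.* All expectations are under $P_0$. Put $W_t=\xi_1+\dots+\xi_t$, $\Phi_t=t+W_t^2$ and $\Phi^*=\max_{t\le N}\Phi_t$. The likelihood ratio martingale of $Q_\beta$ is
$$\ell_t=(1-\beta^2)^{t/2}\cosh(W_t\operatorname{artanh}\beta).$$
For $\beta\le1/2$ it satisfies $1-\beta^2t\le\ell_t\le\exp(\beta^2W_t^2)$.

Let $\sigma$ be the first $t$ with $\beta^2\Phi_t\ge1$. Since $\Phi_t\le2\Phi_{t-1}+3$, we have $\beta^2\Phi_t\le3$ for $t\le\sigma$. For such $t$, it follows that $|\ell_t-1|\le C\beta^2\Phi_t$ and $\ell_t\le e^3$.

Now $H^2(P_0,Q_\beta)=E(\sqrt{\ell_N}-1)^2$. On $\{N<\sigma\}$, the integrand is at most $C(\beta^2\Phi^*)^2$, and $\beta^2\Phi^*<1$. On $\{N\ge\sigma\}$, it is at most $\ell_N+1$, and optional stopping gives
$$E[\ell_N1\{N\ge\sigma\}]=E[\ell_\sigma1\{N\ge\sigma\}]\le e^3P_0(\beta^2\Phi^*\ge1).$$
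Consequently,
$$\beta^{-2}H^2(P_0,Q_\beta)\le C\,E\min\{\beta^{-2},\beta^2(\Phi^*)^2\}.$$
The sum of the minimum over dyadic $\beta$ is at most $C\Phi^*$. By Doob's inequality, $E\Phi^*\le EN+4EW_N^2=5EN$. ∎

### D.1 Proof of Theorem 6.2

If $v\sqrt m<8$, compare $\mu\equiv1/2$ with $\mu\equiv1/2-c/\sqrt m$. The transcripts have Kullback–Leibler divergence at most $Cc^2$, so their total variation distance is at most $0.1$ for small $c$. Hence $V^+\ge c/\sqrt m$ with probability at least $0.8$ under $\mu\equiv1/2$, as required.

**Two priors.** Now let $v\sqrt m\ge8$ and $J=\lfloor\log_8(v\sqrt m)\rfloor$. Choose a power of two $b_1\in(v/8,v/4]$, and put $b_j=b_14^{1-j}$ for $j\le J$. Then
$$b_J\ge2^{J-1}/\sqrt m\ge J/\sqrt m.$$
Take $0<\kappa\le J/(2\sqrt m)$, so that $\kappa_j:=\kappa/b_j\le1/2$.

Under each prior, the $\beta_x$ are i.i.d. With probability $1/2$, $\beta_x=0$. Otherwise, choose $j$ uniformly, choose a uniform sign, and let $|\beta_x|$ be $b_j$ or $2b_j$. The larger magnitude has probability $1/2$ under prior $0$, and $(1+\kappa_j)/2$ under prior $1$.

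Under both priors, $V\le v$ always. The prior means of $V$ differ by
$$\frac1{16J}\sum_j\kappa_jb_j=\frac\kappa{16}.$$

**One cell.** For a bounded stopping time $N$, the two laws of the stopped sequence satisfy
$$M_0=\frac12P_0+\frac1{4J}\sum_j(Q_{2b_j}+Q_{b_j}),\qquad M_1-M_0=\frac1{4J}\sum_j\kappa_j(Q_{2b_j}-Q_{b_j}).\tag{9}$$
We have $M_1/M_0\ge1/2$, and $-\log(1+s)\le-s+s^2$ for $s\ge-1/2$. Together with Cauchy–Schwarz, this gives
$$\mathrm{KL}(M_0\|M_1)\le\sum\frac{(M_1-M_0)^2}{M_0}\le\frac1{4J}\sum_j\kappa_j^2\sum\frac{(Q_{2b_j}-Q_{b_j})^2}{Q_{2b_j}+Q_{b_j}},\tag{10}$$
where unlabelled sums run over stopped sequences. The inner sum is at most
$$2H^2(Q_{b_j},Q_{2b_j})\le4H^2(P_0,Q_{b_j})+4H^2(P_0,Q_{2b_j}).$$
Lemma D.1 and the bound $M_0\ge P_0/2$ now yield
$$\mathrm{KL}(M_0\|M_1)\le C\kappa^2J^{-1}E_{M_0}N.\tag{11}$$

**All cells.** Generate every cell's label sequence in advance. Because the priors are products, the likelihood ratio of the transcript is the product of the likelihood ratios of the revealed strings.

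Condition on the auditor's randomness and on all sequences except that of cell $x$. The number $N_x$ of labels revealed in $x$ is then a bounded stopping time for its sequence, and the law of that sequence is unchanged. So (11) applies. Averaging, summing over $x$ and using $\sum_xN_x\le m$ bounds the divergence between the transcripts by $C\kappa^2m/J$.

Take $\kappa=c\sqrt{J/m}$ with $c$ small. By Pinsker's inequality, the total variation distance is at most $0.1$.

**Conclusion.** Under either prior, $\operatorname{Var}V\le1/(16K)$. For $K\ge Cm$, $V$ is therefore within $\kappa/64$ of its prior mean with probability at least $0.9$.

Under prior $1$, $V^+\ge E_1V-\kappa/64$ with probability at least $0.8$. The same event has probability at least $0.7$ under prior $0$. Hence, under prior $0$, $V^+\ge V+\kappa/32$ with probability at least $0.6$. Some $\mu$ in its support inherits this bound, and $J\ge c\log(2+v\sqrt m)$. ∎

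### D.2 Proof of Theorem 6.3

An estimator with error at most $\delta$ gives the confidence bound $\hat V+\delta$, whose excess is at most $2\delta$. The claim for general audits therefore follows from Theorems 6.1 and 6.2.

**One-batch upper bound.** Take the largest $J$ with $3(J+1)4^J\le m$, and put $z^2=2\log(J+2)$. Modify Algorithm 1 to use thresholds $zh_i$, sample sizes $n_i=\lfloor m/(3(J+1)t_i)\rfloor$, and summands $(F_i-F_{i+1})\tilde\theta_i$.

The means telescope as before, so the bias is at most $Cz\epsilon\le Cz\sqrt{(J+1)/m}$. The variance is at most
$$\frac{C(J+1)}m\,E\sum_i(1+\theta^2/h_i^2)\,P(F_i\ne F_{i+1}\mid X).$$
For each $\theta$, split the sum into three parts.

- If $\theta\le zh_i/2$, each flag equals one with probability at most $\exp\{-z^2/2-\theta_-^2/(2h_i^2)\}$. Each such term is at most $Cz^2/(J+2)$.
- At most three indices have $zh_i/2<\theta\le4zh_i$. Each contributes at most $Cz^2$.
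- If $\theta>4zh_i$, then $i<J$, and (5) bounds the probability by $2e^{-\theta^2/(8h_i^2)}$. These terms sum to at most $C$.

The mean squared error is thus at most $C(J+1)\log(J+2)/m$. Chebyshev's inequality gives the upper bound.

**One-batch lower bound.** For bounded $m$, use Theorem 6.2. Otherwise use the priors of Appendix D.1 with $v=1$ and $J\ge2$. Condition on the design, so that a given cell receives a fixed number $t\ge1$ of labels. Put $\|f\|^2=\sum f^2/M_0$, and split $M_1-M_0$ in (9) into two parts.

The first part contains the indices with $4b_j^2t>\frac12\log J$. Apply the Cauchy–Schwarz step of (10) to it. Each inner sum is at most $2$, so its squared norm is at most $C\kappa^2t/(J\log J)$.

For the other indices, with $\beta\in\{b_j,2b_j\}$,
$$\sum\frac{(Q_\beta-P_0)^2}{P_0}=\frac{(1+\beta^2)^t+(1-\beta^2)^t}2-1\le(\beta^2t)^2e^{\beta^2t}\le(\beta^2t)^2\sqrt J.$$
Since $M_0\ge P_0/2$, the triangle inequality bounds the norm of the second part by
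$$C\kappa tJ^{-3/4}\sum_{j:\,8b_j^2t\le\log J}b_j\le C\kappa J^{-3/4}\sqrt{t\log J}.$$

Hence $\mathrm{KL}(M_0\|M_1)\le C\kappa^2t/(J\log J)$. Summing over cells allows the choice $\kappa=c\sqrt{J\log J/m}$, which is at most $J/(2\sqrt m)$. The last step of Appendix D.1 completes the proof. ∎

## Appendix E. Proof of Corollary 7.1

Cell $x$ contributes
$$P(X=x)\big\{\pi e_0(\mu-u)-(1-\pi)e_1(\mu_1-u)\big\}(x)$$
to the regret. For deterministic $\pi$, it follows that $\mathrm{Loss}(\pi)$ equals $\rho V(u\pi)$ plus a known nonnegative term. Cases rejected by both policies do not appear, in line with the cancellation of Guerdan et al.

Put $\tau_*=u-e_1(\mu_1-u)/e_0$. Maximizing cell by cell gives
$$R^{\max}=\rho\langle1,(\mu-\tau_*)_+\rangle-E[D(Y(1)-u)],$$
$$\mathrm{Gap}(\pi)=\rho\langle\pi,(\tau_*-\mu)_+\rangle+\rho\langle1-\pi,(\mu-\tau_*)_+\rangle.$$
Let $\tau_\circ$ be $\tau_*$ clipped to $[0,1]$. Then
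$$(\tau_*-\mu)_+=(\tau_\circ-\mu)_++(\tau_*-1)_+,\qquad(\mu-\tau_*)_+=(\mu-\tau_\circ)_++(\tau_*)_-.$$
Each target is therefore a known term plus $\rho$ times a sum of at most two violations, with the labels exchanged where needed. For Loss and Gap the known term is nonnegative, so each violation is at most $\Delta/\rho$. The upper bounds follow from Theorem 6.1 and the inequality $\rho^2\log(2+s/\rho)\le2\log(2+s)$.

For the lower bounds, take $X$ uniform, $u=e_1=\mu_1=1/2$ and $\pi\equiv1$. Then Loss and Gap both equal $V(\tau)/2$ for $\tau\equiv1/2$, and $R^{\max}$ is the same quantity with the labels exchanged. Theorem 6.2 applies. ∎
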